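\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\eu}{\mathrm{e}}

\title{Misspecified Gaussian Process Bandits:\\ Error Amplification Decreases with the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study kernelized bandits in which the reward function is within $\epsilon$, in the max norm, of a function of RKHS norm at most $B$. For general kernels and unknown $\epsilon$, the best available regret bounds pay $\epsilon T\sqrt{\gamma_T}$ for this error, where $T$ is the horizon and $\gamma_T$ is the maximum information gain. We show that, for every kernel, the factor $\sqrt{\gamma_T}$ can be replaced by $(1+\gamma_{m\lceil B^2/\epsilon^2\rceil}/m)^{1/2}$, where $m$ grows logarithmically with $T$. This factor is bounded in $T$, and it tends to one whenever the information gain is sublinear. Our algorithm, Phased Stable Sampling, knows neither $\epsilon$ nor $B$ and retains the usual realizable rates up to logarithmic factors. When $\gamma_t\le t^\alpha$ and $\epsilon=T^{-c}$ with $c<1/2$, the cost of misspecification falls from $\epsilon T^{1+\alpha/2}$ to $\epsilon^{1-\alpha}T$, which we prove optimal up to a constant. For the linear kernel and such $\epsilon$, the familiar factor $\sqrt d$ improves to $\sqrt{z\ln(1+z)}$ with $z=1+d/\ln T$, while the known lower bound is $\sqrt z$.
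\end{abstract}

\section{Introduction}

Gaussian process (GP) bandit methods optimize expensive, noisy functions in applications such as sensor placement and hyperparameter tuning. They handle large action sets by assuming that the reward has small norm in the Reproducing Kernel Hilbert Space (RKHS) of a chosen kernel \cite{srinivas}. Since the kernel and the norm bound are modeling choices, this assumption usually holds only approximately.

Bogunovic and Krause \cite{bk} quantified the cost of a uniform approximation error $\epsilon$. Their main theorem gives an algorithm that does not know $\epsilon$ and, with probability $1-\delta$, has regret
\begin{equation}\label{eq:bk}
\tilde O\Big(B\sqrt{\gamma_TT}+\sqrt{(\ln(1/\delta)+\gamma_T)\gamma_TT}+\epsilon T\sqrt{\gamma_T}\Big).
\end{equation}
A term of order $\epsilon T$ is unavoidable in general. We call its multiplier the \emph{amplification factor}. In \eqref{eq:bk} this factor grows with $T$, so any fixed $\epsilon>0$ eventually makes the bound vacuous.

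In this paper, we show that a longer horizon can be used to \emph{reduce} amplification, with no structural assumption on the kernel. Two observations lead to this result. First, an elimination algorithm can take many more samples in its early episodes than the noise requires, at only a logarithmic cost in regret. Second, these spare samples can be exchanged for robustness, by choosing the design to control a high moment of the reward function in place of its second moment.

\textbf{Related work on GP bandits.}
In the realizable case, regret $\tilde O(\sqrt{\gamma_TT})$ is attainable on finite or suitably regular domains \cite{camilleri,li}, and it is nearly optimal in great generality \cite{ma}. Camilleri et al.\ \cite{camilleri} combine this rate with the same misspecification term as in \eqref{eq:bk}. Tuning their ridge parameter to a \emph{known} $\epsilon$ would give an amplification comparable to the case $m=1$ of our result. We borrow their use of robust importance-weighted estimates.

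The closest recent work is by Maran and Szepesv\'ari \cite{maran}, who relate amplification to Lebesgue constants. Their online algorithm takes $B$ and $\epsilon$ as input and has regret $\tilde O(\sqrt{\gamma_TT}+\epsilon T)$ for stationary kernels with polynomial eigendecay and bounded eigenfunctions on subcubes. For general kernels, they leave the factor $\sqrt{\gamma_T}$ in place. Our lower bounds show that their rate does not extend to all kernels of polynomial information gain. Spending the same regret budget at every scale of accuracy is an idea used by Hadiji \cite{hadiji} to adapt to unknown smoothness; see also \cite{liu} for adaptation in the kernelized setting.

\textbf{Related work on misspecified linear bandits.}
Building on \cite{du}, Lattimore et al.\ \cite{lsw} prove an upper bound of $\tilde O(\epsilon T\sqrt d)$ on the misspecification term and a lower bound of order $\epsilon T\sqrt{d/\ln T}$. We show that the decay with $T$ in this lower bound is real. Our analysis uses tensor powers, as in Alon's rank bound \cite{alon} and Barvinok's approximation of convex bodies by polytopes \cite{barvinok}. Combined with \cite{lsw}, the latter already implies a trade-off between queries and amplification for noiseless estimation in finite dimension. Our main technical step establishes such a trade-off in infinite dimension and with noise, without amplifying the part of the function that lies outside a low-rank approximation.

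\textbf{Contributions.} Our results are as follows:
\begin{itemize}
\item For every kernel, we construct estimators whose sensitivity to misspecification is of order $\sqrt{1+\gamma_t/m}$ and whose RKHS bias is of order $\sqrt{\gamma_t/t}$. Here $t,m\ge1$ are arbitrary, and the variance is exponential in $m$ (Theorem~\ref{thm:design}).
\item We give an algorithm that attains the resulting amplification for all $B$ and $\epsilon$ simultaneously (Theorem~\ref{thm:main}, our main result).
\item We prove lower bounds that match up to constants for polynomial information gain and polynomially small $\epsilon$, and up to a logarithmic factor for larger $\epsilon$ (Corollary~\ref{cor:poly}). We also give a lower bound for each individual kernel (Proposition~\ref{prop:each}).
\end{itemize}

\section{Problem statement}\label{sec:problem}

Let $k$ be a positive semidefinite kernel on an action set $\D$ with $k(x,x)\le1$. We write $\Hk$ for its RKHS, $\|\cdot\|_k$ for the norm, and $\phi(x)=k(x,\cdot)$. In round $t=1,\dots,T$, where $T\ge3$ is known, the learner plays $x_t\in\D$ and observes
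\[
y_t=f^*(x_t)+\eta_t .
\]
The function $f^*:\D\to[-1,1]$ is unknown. Given the past and $x_t$, the noise has mean zero and variance at most one.\footnote{The setting of \cite{bk} has $\sigma$-sub-Gaussian noise and known $B$. If $\epsilon\le B$, it reduces to ours on dividing the observations by $\max\{2B,\sigma\}$, which leaves $B/\epsilon$ unchanged. If $\epsilon>B$, every algorithm has regret at most $4\epsilon T$. In comparisons, we treat this scale as a constant.} Performance is measured by the cumulative regret
\[
R_T^*=\sum_{t=1}^T\Big(\sup_{x\in\D}f^*(x)-f^*(x_t)\Big).
\]
We call a pair $B>0$, $\epsilon\ge0$ \emph{valid} if
\begin{equation}\label{eq:valid}
\|f\|_k\le B\quad\text{and}\quad\|f-f^*\|_\infty\le\epsilon\qquad\text{for some }f\in\Hk .
\end{equation}
A reward function has many valid pairs, and the learner is told none of them. Unless stated otherwise, $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $\ln T$.

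\section{An algorithm for arbitrary misspecified kernels}

We first record what the information gain says about the geometry of the features. We then introduce our estimators and the algorithm that uses them. All proofs are in the supplementary material.

\subsection{Information gain and low-rank structure}\label{sec:gain}

For actions $x_1,\dots,x_t$, with repetitions allowed, let $K_t=[k(x_i,x_j)]_{i,j\le t}$. We use the maximum information gain of \cite{srinivas} with unit regularization, taken to be at least one:
\[
\gamma_t=\max\Big\{1,\ \sup_{x_1,\dots,x_t\in\D}\tfrac12\ln\det(I+K_t)\Big\}.
\]
It is non-decreasing and at most $t$. Fischer's determinant inequality gives $\gamma_{mt}\le m\gamma_t$ for integers $m\ge1$.

A finite set $\X\subseteq\D$ is a \emph{$\rho$-net} if every $x\in\D$ has some $x'\in\X$ with $\|\phi(x)-\phi(x')\|_k\le\rho$. The next lemma follows from the usual analysis of uncertainty sampling (cf.\ \cite{bk,takemori}).

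\begin{lemma}\label{lem:rank}
For every integer $t\ge1$, there is a subspace $U\subseteq\Hk$ with $\dim U\le3\gamma_t$ such that every $\phi(x)$ is within distance $\sqrt{6\gamma_t/t}$ of $U$. Moreover, there is a $6\sqrt{\gamma_T/T}$-net $\X$ with $\ln|\X|\le3\gamma_T\ln(1+2\sqrt T)$.
\end{lemma}

\subsection{Trading samples for robustness: stable designs}\label{sec:design}

Let $S\subseteq\D$ be finite. We sample from a distribution $\mu$ on $S$ and predict $f^*(x)$ by estimating a weighted sum $\sum_{z\in S}w_x(z)f^*(z)$. We call $(\mu,(w_x)_{x\in S})$ a \emph{$(\tau,\Lambda,V)$-design} on $S$ if, for every $x\in S$,
\begin{equation}\label{eq:design}
\Big\|\phi(x)-\sum_{z\in S}w_x(z)\phi(z)\Big\|_k\le\tau,\qquad
\|w_x\|_1\le\Lambda,\qquad
\sum_{z\in S}\frac{w_x(z)^2}{\mu(z)}\le V .
\end{equation}
Here $0/0=0$, and $w_x$ must vanish wherever $\mu$ does. The third condition controls the variance. The first two control the bias: for every valid pair,
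\begin{equation}\label{eq:bias}
\Big|f^*(x)-\sum_{z\in S}w_x(z)f^*(z)\Big|\le B\tau+(1+\Lambda)\epsilon .
\end{equation}
For given $\Lambda$ and $V$, minimizing $\tau$ is a second-order cone program in $(\mu,w)$ that involves only the kernel matrix of $S$. Its feasible set is compact and contains points with $w=0$. We let $\tau_k(\Lambda,V)$ be the supremum of its optimal value over all finite $S\subseteq\D$. This function is non-increasing in both arguments.

We bound $\tau_k$ through a decoupling inequality. For a random variable $Z$, write $\|Z\|_p=(\bE|Z|^p)^{1/p}$.

\begin{lemma}\label{lem:decouple}
Let $n\ge m\ge1$ be integers, and suppose that every $\phi(x)$ is within distance $r$ of a subspace $U$ with $\dim U\le n$. Let $(F,X)$ be a random element of $\Hk\times\D$ that takes finitely many values and satisfies $\|F\|_k\le b$. Let $X'$ have the law of $X$ and be independent of $(F,X)$. Then
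\[
\bE F(X)\le3\sqrt{n/m}\;\|F(X')\|_{2m}+9br .
\]
\end{lemma}

The important feature is that the last term carries no factor $\sqrt{n/m}$. Treating the component of $F$ orthogonal to $U$ as additional misspecification would introduce that factor and worsen the exponents below. We avoid it by compressing this component with an unbiased Gaussian sketch \cite{jl} before taking tensor powers. The sketch is used only in the analysis.

\begin{theorem}\label{thm:design}
For $n,m,r$ as in Lemma~\ref{lem:decouple} and $\Lambda=12\sqrt{n/m}$, we have $\tau_k(\Lambda,\Lambda^{2m})\le18r$. Consequently, for every kernel and all integers $t,m\ge1$,
\begin{equation}\label{eq:taugamma}
\tau_k\big(21A,(21A)^{2m}\big)\le45\sqrt{\gamma_t/t},\qquad\text{where }A=\sqrt{1+\gamma_t/m}.
\end{equation}
\end{theorem}

For $m=1$, these are the familiar guarantees of kernel ridge regression. Larger $m$ lowers the amplification and leaves the RKHS bias unchanged.

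\subsection{Unknown misspecification error and norm: Phased Stable Sampling}\label{sec:alg}

Algorithm~\ref{alg} works on a finite set $\X\subseteq\D$ and has one tuning parameter, an exploration budget $Q$. Like the methods of \cite{lsw,bk}, it eliminates actions in episodes. An episode with target accuracy $\Delta$ lasts about $Q/\Delta$ rounds, so each episode costs about $Q$ in regret. The episode can therefore afford variance $V=Q\Delta$, which is large when $\Delta$ is coarse.

The best balance between $\tau$ and $\Lambda$ depends on the unknown ratio $B/\epsilon$. The algorithm fits one estimator for each dyadic value of $\Lambda$. When two estimators disagree at an action, it plays that action and discards one of them, in the spirit of Scheff\'e tournaments \cite{devroye}.

To \emph{query} a distribution $\mu$ in episode $e$ means to play $Lb_e$ actions drawn independently from $\mu$, in $L$ consecutive blocks of length $b_e$. The resulting \emph{estimate for a weight vector} $w$ is the median of the $L$ block averages of $w(x_t)y_t/\mu(x_t)$.

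\begin{algorithm}[t]
\caption{Phased Stable Sampling (halted after $T$ rounds)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Require:} Kernel $k$, finite set $\X\subseteq\D$, budget $Q\ge2$, confidence level $\delta\in(0,1)$
\STATE Set $E=\lfloor\log_2Q\rfloor$, $L=\lceil8\ln(2E^2|\X|/\delta)\rceil$ and $S_1=\X$
\FOR{$e=1,\dots,E$}
\STATE Set $\Delta_e=2^{-e}$, $V_e=Q\Delta_e$, $b_e=\lceil8Q/\Delta_e\rceil$ and $J=\{1,\dots,E\}$
\FOR{$j\in J$}
\STATE Find a $(\tau,2^j,V_e)$-design $(\mu,w)$ on $S_e$ with the smallest $\tau$
\STATE Query $\mu$, and let $\hat f_j(x)$ be the estimate for $w_x$, for each $x\in S_e$
\ENDFOR
\WHILE{$|\hat f_i(x)-\hat f_j(x)|>6\Delta_e$ for some $i,j\in J$ and $x\in S_e$}
\STATE Query the point mass at $x$, and let $\hat y$ be the estimate for $w=\mathbf 1_{\{x\}}$
\STATE Remove from $J$ whichever of $i,j$ has its value at $x$ farther from $\hat y$ (break ties arbitrarily)
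\ENDWHILE
\STATE Pick any $j\in J$ and set $S_{e+1}=\{x\in S_e:\hat f_j(x)\ge\max_{z\in S_e}\hat f_j(z)-16\Delta_e\}$
\ENDFOR
\STATE Play any action of $S_{E+1}$ in the remaining rounds
\end{algorithmic}
\end{algorithm}

To state the guarantees, define
\[
\ell=(\ln T)^2\ln\frac{T|\X|}{\delta},\qquad
\Psi(B,\epsilon,Q)=\inf_{\Lambda,V\ge1}\Big\{B\,\tau_k(\Lambda,V)+\epsilon\Lambda+\frac VQ\Big\}.
\]

\begin{proposition}\label{prop:alg}
Let $2\le Q\le T+2$. With probability at least $1-\delta$, Algorithm~\ref{alg} satisfies, for all valid pairs $(B,\epsilon)$,
\[
\sum_{t=1}^T\Big(\max_{x\in\X}f^*(x)-f^*(x_t)\Big)\le O(\ell Q)+192\,T\,\Psi(B,\epsilon,Q).
\]
\end{proposition}

Combining this with Theorem~\ref{thm:design} gives our main result. Let
\begin{equation}\label{eq:A}
t_\epsilon=\min\big\{T,\lceil B^2/\epsilon^2\rceil\big\},\qquad
A_m=\sqrt{1+\frac{\gamma_{mt_\epsilon}}{m}},
\end{equation}
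with $t_\epsilon=T$ when $\epsilon=0$. We call an integer $m\ge1$ \emph{affordable} if $m=1$ or $(21A_m)^{2m}\le\epsilon Q$.

\begin{theorem}\label{thm:main}
Let $k$ be any kernel with $k(x,x)\le1$, and let $\Gamma\in[\gamma_T,T]$ be known. Run Algorithm~\ref{alg} on a $6\sqrt{\Gamma/T}$-net $\X$ with $Q=2+\sqrt{\Gamma T/\ell}$. With probability at least $1-\delta$, for all valid pairs $(B,\epsilon)$ and all affordable $m$,
\begin{equation}\label{eq:main}
R_T^*=O\Big(B\sqrt{\Gamma T}+\sqrt{\ell\,\Gamma T}+\epsilon T A_m\Big).
\end{equation}
Moreover, $A_m\le A_1\le\sqrt{2\gamma_T}$, and every $m\le\ln(\epsilon Q)/\ln\big(441(1+\gamma_{t_\epsilon})\big)$ is affordable.
\end{theorem}

To compare with \eqref{eq:bk}, take $\Gamma=\gamma_T$. With the net of Lemma~\ref{lem:rank}, the first two terms of \eqref{eq:main} are at most those of \eqref{eq:bk}, up to logarithmic factors. If there is a net of polynomial size, as for H\"older continuous kernels on a bounded domain of fixed dimension, they are $\tilde O((1+B)\sqrt{\gamma_TT})$ for fixed $\delta$.

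The third term improves in two ways. The choice $m=1$ replaces $\gamma_T$ by the information gain after only $\lceil B^2/\epsilon^2\rceil$ rounds. Larger $m$, which become affordable as $T$ grows, reduce the factor further. In particular, suppose that the realizable terms are sublinear, that is, $\ell\Gamma=o(T)$. Then $Q\to\infty$ and $\gamma_t=o(t)$, so for fixed $B,\epsilon>0$ the best affordable $A_m$ tends to one. Since \eqref{eq:main} holds for all valid pairs, the bound on $R_T^*/T$ is asymptotically at most an absolute constant times $\inf_{f\in\Hk}\|f-f^*\|_\infty$. For a universal kernel and continuous $f^*$, this infimum is zero.

The gain from $m>1$ is present even in finite dimension.

\begin{corollary}\label{cor:linear}
Let $k$ have rank at most $d$, where $1\le d\le T$, on a finite set $\D=\X$. Set $Q=2+\sqrt{dT/\ell}$ and $H=\ln\max\{\eu,\epsilon Q\}$. With probability at least $1-\delta$, for all valid pairs,
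\[
R_T^*=O\bigg(\sqrt{\ell dT}+\epsilon T\sqrt{\min\Big\{d,\ 1+\frac dH\ln\Big(\eu+\frac dH\Big)\Big\}}\bigg).
\]
\end{corollary}

If $\ell=\tilde O(d)$ and $T^{-c}\le\epsilon\le1$ for a fixed $c<1/2$, then $H$ is of order $\ln T$. The amplification is then $O(\sqrt{z\ln(1+z)})$ with $z=1+d/\ln T$. This is $o(\sqrt d)$ when $d\to\infty$ and $T$ is superpolynomial in $d$.

Because the designs are optimized, the algorithm also exploits additional structure. For Mat\'ern kernels, Proposition~\ref{prop:alg} recovers the rate of \cite{maran}; see Appendix~\ref{app:matern}.

\section{Lower bounds for misspecified kernelized bandits}\label{sec:lower}

In this section the noise is standard Gaussian, and the learner may know $B$ and $\epsilon$. We first hide one good action among nearly orthogonal ones, as in \cite{du,lsw}. We track the information gain of the construction, and we use DeVore's vectors \cite{devore} in addition to random ones. Let
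\[
\kappa(n,N)=\min\bigg\{1,\ \sqrt{\frac{4\ln N}{n}},\ \frac{8\ln N}{\sqrt n\,\ln n}\bigg\},
\]
where the last entry is omitted if $n=1$.

\begin{theorem}\label{thm:lower}
Let $n\ge1$ and $N\ge2T$ be integers, and let $s\in(0,1]$. There is a kernel of rank at most $n$ on $N$ actions with $\gamma_t\le\max\{1,\frac n2\ln(1+ts^2/n)\}$ for all $t$, and with the following property. For all $B,\epsilon>0$ and every algorithm, there is an $f^*$ for which $(B,\epsilon)$ is valid and, with probability at least $1/2$,
\[
R_T^*\ge T\min\{1,\ Bs,\ \epsilon/\kappa(n,N)\}.
\]
\end{theorem}

Taking $n=d$, $s=1$ and $N=2T$ gives amplification $\Omega(\sqrt z)$ for small $\epsilon$. Corollary~\ref{cor:linear} is thus tight up to the factor $\sqrt{\ln(1+z)}$.

Next, consider all kernels on at most $2T$ actions with $\gamma_t\le t^\alpha$ for every $t$. Let $\mathcal R_\alpha(T,\epsilon)$ be the supremum, over these kernels, of the minimax expected regret against functions for which $(1,\epsilon)$ is valid.

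\begin{corollary}\label{cor:poly}
Fix $\alpha\in(0,1)$ and $c\in(0,1/2)$. Let $T$ be large enough, let $T^{-c}\le\epsilon\le1/2$, and set $h=\ln T/\ln(1/\epsilon)$. Up to constants that depend only on $\alpha$ and $c$,
\[
\epsilon+\bigg(\frac{\epsilon}{\sqrt{\min\{h^2,\ln T\}}}\bigg)^{1-\alpha}
\ \lesssim\ \frac{\mathcal R_\alpha(T,\epsilon)}{T}\ \lesssim\
\epsilon+\bigg(\frac{\epsilon}{\sqrt h}\bigg)^{1-\alpha}.
\]
Algorithm~\ref{alg} attains the upper bound without knowing $\epsilon$. For $\epsilon=T^{-c}$, we obtain $\mathcal R_\alpha(T,\epsilon)=\Theta(\epsilon^{1-\alpha}T)$. In this case the lower bound also holds, for all large $T$, for a single kernel with $\gamma_t\le t^\alpha$ on a countable set.
\end{corollary}

For example, if $\alpha=1/2$ and $\epsilon=T^{-1/4}$, then $\epsilon T^{1+\alpha/2}=T$, whereas the optimal regret is $\Theta(T^{7/8})$. If $\epsilon$ is a negative power of $\ln T$, the two sides differ by at most a power of $\ln\ln T$.

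Finally, $\Psi$ is also a lower bound for each individual kernel, provided that we may restrict the action set and add one unrelated action.

\begin{proposition}\label{prop:each}
Fix a kernel, $B,\epsilon>0$ and $Q\ge2$. Suppose that $\Psi=\Psi(B,\epsilon,Q)$ satisfies
\[
16\max\{\epsilon,1/Q,Q/T\}\le\Psi\le\min\{1,B\}.
\]
Add an action $x_0$ with $k(x_0,x_0)=1$ and $k(x_0,x)=0$ for $x\in\D$. There is a finite $S\subseteq\D$ such that the following holds on the action set $S\cup\{x_0\}$. Any algorithm with expected regret at most $Q/16$ whenever $\|f^*\|_k\le\min\{1,B\}$ has expected regret at least $T\Psi/64$ on some $f^*$ for which $(B,\epsilon)$ is valid.
\end{proposition}

Adding $x_0$ at most doubles $\Psi$, since a design can put half of its mass on $x_0$. Hence the terms $T\Psi$ in Propositions~\ref{prop:alg} and~\ref{prop:each} agree up to a constant, while the exploration costs differ by a factor $O(\ell)$.

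\section{Conclusion}

For any kernel, the amplification of misspecification is controlled by the complexity of the kernel at resolution $\epsilon$, and additional rounds can be used to reduce it. Two questions remain. Our explicit bounds leave a logarithmic gap when $T$ is superpolynomial in the relevant dimension. The same logarithm separates Alon's bound \cite{alon} from random constructions of nearly orthogonal vectors, and we do not close it. Also, our algorithm solves convex programs of size polynomial in $|\X|$, which may be exponential in the dimension. It would be useful to obtain the same guarantees from a simple acquisition rule.

\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Auxiliary results}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Let $\Sigma_i=\sum_{j\le i}\phi(x_j)\otimes\phi(x_j)$, and let $\sigma_i^2(x)=\langle\phi(x),(I+\Sigma_i)^{-1}\phi(x)\rangle_k$ be the GP posterior variance. Choose $x_1,\dots,x_t$ successively so that $\sigma_{i-1}^2(x_i)\ge0.97\sup_x\sigma_{i-1}^2(x)$. The matrix determinant lemma gives
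\[
\sum_{i=1}^t\ln\big(1+\sigma_{i-1}^2(x_i)\big)=\ln\det(I+K_t)\le2\gamma_t .
\]
The variances lie in $[0,1]$ and do not increase with $i$, and $u\ln2\le\ln(1+u)$ on $[0,1]$. Therefore
\[
\sup_x\sigma_t^2(x)\le\frac{2\gamma_t}{0.97\,t\ln2}\le\frac{3\gamma_t}{t}.
\]
Let $U$ be spanned by the eigenvectors of $\Sigma_t$ with eigenvalue at least one. Since $\Sigma_t$ and $K_t$ have the same nonzero eigenvalues, $\dim U\le2\gamma_t/\ln2\le3\gamma_t$. On the invariant subspace $U^\perp$, we have $(I+\Sigma_t)^{-1}\succeq I/2$. Hence $\operatorname{dist}(\phi(x),U)^2\le2\sigma_t^2(x)\le6\gamma_t/t$.

For the net, take $t=T$. Let $\X$ be a maximal set of actions whose features, projected onto $U$, are pairwise more than $T^{-1/2}$ apart. The projections lie in the unit ball of $U$, so comparing volumes gives $|\X|\le(1+2\sqrt T)^{\dim U}$. By maximality, $\X$ is a net of radius $T^{-1/2}+2\sqrt{6\gamma_T/T}\le6\sqrt{\gamma_T/T}$.
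\end{proof}

The next two lemmas are standard, and we include proofs to fix the constants.

\begin{lemma}\label{lem:sketch}
Let $g_1,\dots,g_n$ be independent standard Gaussian vectors in a Euclidean space, and let $u,v$ be fixed vectors. Then $Z=\frac1n\sum_i\langle g_i,u\rangle\langle g_i,v\rangle-\langle u,v\rangle$ has mean zero, and $\|Z\|_{2m}\le3\|u\|\|v\|\sqrt{m/n}$ for all integers $1\le m\le n$.
\end{lemma}

\begin{proof}
We may assume that $u,v$ are unit vectors, with $\theta=\langle u,v\rangle$. The vectors $u+v$ and $u-v$ are orthogonal. By polarization, $Z$ therefore has the law of $\frac{1+\theta}2Y-\frac{1-\theta}2Y'$, where $Y,Y'$ are independent copies of $\chi_n^2/n-1$. The triangle inequality and Jensen's inequality give $\|Z\|_{2m}\le\|Y\|_{2m}\le\|Y-Y'\|_{2m}$.

The difference $Y-Y'$ has the law of $\frac2n\langle G,G'\rangle$ for independent standard Gaussian $G,G'\in\bR^n$. By the inequality of arithmetic and geometric means,
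\[
\bE\langle G,G'\rangle^{2m}=\prod_{i=0}^{m-1}(2i+1)\prod_{i=0}^{m-1}(n+2i)\le m^m(n+m-1)^m\le(2mn)^m .
\]
Thus $\|Z\|_{2m}\le2\sqrt{2m/n}\le3\sqrt{m/n}$.
\end{proof}

\begin{lemma}\label{lem:mom}
Consider a query of $\mu$ in episode $e$. Let $w$ be determined before the query, with $\sum_zw(z)^2/\mu(z)\le V_e$. Conditionally on the past, the estimate for $w$ is within $\Delta_e$ of $\sum_zw(z)f^*(z)$ with probability at least $1-\exp(-L/8)$.
\end{lemma}

\begin{proof}
Given the preceding rounds, $w(x_t)y_t/\mu(x_t)$ has mean $\sum_zw(z)f^*(z)$ and second moment at most $2V_e$. Given the preceding blocks, a block average thus has variance at most $2V_e/b_e\le\Delta_e^2/4$. By Chebyshev's inequality, it errs by more than $\Delta_e$ with conditional probability at most $1/4$. The median errs by more than $\Delta_e$ only if at least $L/2$ blocks do. By the Azuma--Hoeffding inequality, this has probability at most $\exp(-L/8)$.
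\end{proof}

\section{Proofs from Section~\ref{sec:design} (Stable designs)}

\begin{proof}[Proof of Lemma~\ref{lem:decouple}]
We first treat finite dimension and then reduce the general case to it.

\textbf{Tensor powers.} Let $(a,v)$ be a finitely valued random pair in $\bR^{2n}\times\bR^{2n}$, and let $v'$ be a copy of $v$ that is independent of the pair. We claim that
\begin{equation}\label{eq:finite}
\bE\langle a,v\rangle\le3\sqrt{n/m}\;\|\langle a,v'\rangle\|_{2m}.
\end{equation}
Set $\bar v=v^{\otimes m}$ and $\bar a=\pm a^{\otimes m}$, with the random sign chosen so that $\langle\bar a,\bar v\rangle=|\langle a,v\rangle|^m$. Let $M=\bE[\bar v\bar v^\top]$. Since $\bar v$ is a symmetric tensor and $m\le n$,
\[
\operatorname{rank}M\le\binom{2n+m-1}{m}\le\Big(\frac{3\eu n}{m}\Big)^m\le\Big(\frac{9n}{m}\Big)^m .
\]
Almost surely, $\bar v$ lies in the range of $M$. Writing $M^+$ for the pseudoinverse, the Cauchy--Schwarz inequality gives
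\[
\bE|\langle a,v\rangle|^m\le\sqrt{\bE[\bar a^\top M\bar a]\;\bE[\bar v^\top M^+\bar v]}
=\sqrt{\bE\langle a,v'\rangle^{2m}\cdot\operatorname{rank}M}.
\]
(For $m=1$, this is the rank argument of \cite{russo}.) Taking $m$-th roots and applying Jensen's inequality proves \eqref{eq:finite}.

\textbf{Sketching the remainder.} Let $P$ be the orthogonal projection onto $U$, and let $P^\perp=I-P$. The possible values of $P^\perp F$ and $P^\perp\phi(X)$ span a finite-dimensional space. Draw independent standard Gaussian vectors $g_1,\dots,g_n$ in this space, independently of $(F,X,X')$. For $x$ in the support of $X$, define
\[
\tilde F(x)=\langle PF,P\phi(x)\rangle_k+\frac1n\sum_{i=1}^n\langle g_i,P^\perp F\rangle_k\,\langle g_i,P^\perp\phi(x)\rangle_k .
\]
For fixed $g=(g_i)$, this is an inner product in $\bR^{2n}$ between a vector that depends only on $F$ and one that depends only on $x$. Applying \eqref{eq:finite} conditionally on $g$, and then the triangle inequality, we get
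\[
\bE[\tilde F(X)\mid g]\le3\sqrt{n/m}\,\Big(\|F(X')\|_{2m}+\bE\big[(\tilde F(X')-F(X'))^{2m}\mid g\big]^{1/(2m)}\Big).
\]
Now average over $g$. The sketch is unbiased, so the left side becomes $\bE F(X)$. For the last term, we use Jensen's inequality and then Lemma~\ref{lem:sketch} conditionally on $(F,X')$. Since $\|P^\perp F\|_k\le b$ and $\|P^\perp\phi(X')\|_k\le r$, its average is at most $3br\sqrt{m/n}$. Multiplying by $3\sqrt{n/m}$ gives $9br$.
\end{proof}

To pass from moments to weights, we use a duality of the kind familiar from optimal recovery \cite{donoho}.

\begin{lemma}\label{lem:dual}
Fix a distribution $\mu$ on a finite set $S$, a point $x\in S$, and $\tau,\Lambda,V>0$. A vector $w_x$ satisfying \eqref{eq:design} exists if and only if
\begin{equation}\label{eq:dual}
f(x)\le\tau\|f\|_k+\Lambda\|g\|_\infty+\sqrt V\,\|f-g\|_{L_2(\mu)}\qquad\text{for all }f\in\Hk,\ g\in\bR^S .
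\end{equation}
\end{lemma}

\begin{proof}
Let $W$ be the compact convex set of vectors that satisfy the last two conditions of \eqref{eq:design}. Define a seminorm on $\bR^S$ by
\[
p(u)=\inf_{g\in\bR^S}\big\{\Lambda\|g\|_\infty+\sqrt V\|u-g\|_{L_2(\mu)}\big\}.
\]
A linear functional $\langle w,\cdot\rangle$ is dominated by $p$ exactly when it is dominated by both $\Lambda\|\cdot\|_\infty$ and $\sqrt V\|\cdot\|_{L_2(\mu)}$, that is, when $w\in W$. By the Hahn--Banach theorem, $p(u)=\max_{w\in W}\langle w,u\rangle$. The dual formula for the distance to a compact convex set now gives
\[
\min_{w\in W}\Big\|\phi(x)-\sum_zw(z)\phi(z)\Big\|_k=\sup_{\|f\|_k\le1}\big\{f(x)-p(f|_S)\big\}.
\]
By homogeneity, the right side is at most $\tau$ if and only if \eqref{eq:dual} holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
We may assume $r>0$, since the case $r=0$ follows by letting $r$ decrease to zero. Fix a finite $S\subseteq\D$, put $\tau=18r$, and let
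\[
\mathcal K=\Big\{f\in\Hk:\ \max_{z\in S}|f(z)|=1,\ \|f\|_k\le1/\tau\Big\}.
\]

\textbf{Choosing the distribution.} We show that some distribution $\mu$ on $S$ satisfies
\begin{equation}\label{eq:moment}
\|f\|_{L_{2m}(\mu)}\ge2/\Lambda\qquad\text{for all }f\in\mathcal K .
\end{equation}
If $\mathcal K$ is empty, any $\mu$ will do. Otherwise, let $\mathcal C\subseteq\bR^S$ be the convex hull of the vectors $(f(z)^{2m})_{z\in S}$ with $f\in\mathcal K$. Take a convex combination $u=\sum_i\pi_if_i^{2m}\in\mathcal C$. After changing signs, there are $z_i\in S$ with $f_i(z_i)=1$. Apply Lemma~\ref{lem:decouple} with $b=1/\tau$ to the pair $(F,X)$ that equals $(f_i,z_i)$ with probability $\pi_i$. It gives $1\le\frac\Lambda4\|F(X')\|_{2m}+\frac12$. Hence
\[
\max_{z\in S}u(z)\ge\bE\,u(X')=\bE F(X')^{2m}\ge(2/\Lambda)^{2m}.
\]
So $\mathcal C$ is disjoint from the open convex set $\mathcal O=\{v:\max_zv(z)<(2/\Lambda)^{2m}\}$. By separation, some $\mu\ne0$ satisfies $\inf_{u\in\mathcal C}\langle\mu,u\rangle\ge\sup_{v\in\mathcal O}\langle\mu,v\rangle$. The supremum is finite only if $\mu\ge0$. After normalizing $\mu$ to a distribution, it equals $(2/\Lambda)^{2m}$, which proves \eqref{eq:moment}.

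\textbf{Choosing the weights.} We verify \eqref{eq:dual} for this $\mu$, every $x\in S$, and $V=\Lambda^{2m}$. The inequality is trivial if $f$ vanishes on $S$. By homogeneity, it then suffices to show that the right side is at least one when $\max_S|f|=1$. This is immediate if $\|f\|_k>1/\tau$ or $\|g\|_\infty>1/\Lambda$.

In the remaining case, $f\in\mathcal K$, and $u=(|f|-1/\Lambda)_+$ satisfies $0\le u\le\min\{1,|f-g|\}$ on $S$. By \eqref{eq:moment} and the triangle inequality, $\|u\|_{L_{2m}(\mu)}\ge1/\Lambda$. Consequently,
\[
\|f-g\|_{L_2(\mu)}^2\ge\sum_z\mu(z)u(z)^2\ge\sum_z\mu(z)u(z)^{2m}\ge\Lambda^{-2m}=1/V .
\]
Lemma~\ref{lem:dual} now supplies an $(18r,\Lambda,\Lambda^{2m})$-design on $S$.

\textbf{Information gain.} Use the subspace of Lemma~\ref{lem:rank}, with $n=\max\{m,\lfloor3\gamma_t\rfloor\}$ and $r=\sqrt{6\gamma_t/t}$. Then $12\sqrt{n/m}\le12\sqrt3\,A\le21A$ and $18r\le45\sqrt{\gamma_t/t}$. The monotonicity of $\tau_k$ gives \eqref{eq:taugamma}.
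\end{proof}

\section{Proofs from Section~\ref{sec:alg} (Phased Stable Sampling)}

\subsection{General kernels}

\begin{proof}[Proof of Proposition~\ref{prop:alg}]
Each episode makes at most $2E$ queries and computes at most $E|\X|+E$ estimates. Since $V_e\ge1$ for $e\le E$, Lemma~\ref{lem:mom} applies to all of them, including those from point masses. By a union bound, with probability at least $1-\delta$ every estimate is within $\Delta_e$ of the weighted sum that it estimates. We work on this event, which does not depend on $(B,\epsilon)$.

Fix a valid pair and $\Lambda,V\ge1$, and set
\[
\Delta=B\tau_k(\Lambda,V)+3\epsilon\Lambda+V/Q .
\]
Let $e^*$ be the smallest integer $e\ge1$ with $\Delta_e=2^{-e}<\Delta$. Since $\Delta\ge1/Q>2^{-E-1}$, we have $e^*\le E+1$. All statements below concern the episodes that are reached within the horizon.

\textbf{Episodic accuracy.} Let $e<e^*$, so that $V_e\ge V$. Let $j$ be the smallest index in $\{1,\dots,E\}$ with $2^j\ge\Lambda$, or $j=E$ if there is none. Then $2^j\le2\Lambda$. Every design with parameters $(\Lambda,V)$ is feasible in the $j$-th program. This is clear if $2^j\ge\Lambda$. Otherwise, the Cauchy--Schwarz inequality gives $\|w_x\|_1\le\sqrt{V_e}\le Q/2<2^E$.

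The $j$-th design therefore has $\tau\le\tau_k(\Lambda,V)$. By \eqref{eq:bias}, its bias is at most $B\tau_k(\Lambda,V)+(1+2\Lambda)\epsilon\le\Delta_e$. Hence $|\hat f_j-f^*|\le2\Delta_e$ on $S_e$.

In any comparison, $\hat f_j(x)$ is within $3\Delta_e$ of $\hat y$, while the discarded estimator is more than $3\Delta_e$ away from $\hat y$. So $j$ is never discarded. When the comparisons end, all remaining estimators are within $6\Delta_e$ of $\hat f_j$. The one used for elimination is thus within $8\Delta_e$ of $f^*$ on $S_e$.

\textbf{Elimination.} Let $x^\circ$ maximize $f^*$ over $\X$. We claim that for every $e\le e^*$,
\begin{equation}\label{eq:gap}
x^\circ\in S_e\qquad\text{and}\qquad f^*(x^\circ)-f^*(x)\le64\Delta_e\quad\text{for all }x\in S_e .
\end{equation}
This holds for $e=1$ because $|f^*|\le1$. Suppose that it holds for some $e<e^*$. The estimate at $x^\circ$ is then within $16\Delta_e$ of the largest estimate, so $x^\circ\in S_{e+1}$. Every retained action has gap at most $(8+16+8)\Delta_e=64\Delta_{e+1}$. This proves the claim.

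\textbf{Regret.} Episode $e$ lasts at most $2ELb_e\le18ELQ/\Delta_e$ rounds. By \eqref{eq:gap}, the episodes before $e^*$ contribute at most $1152E^2LQ=O(\ell Q)$ in total. The active sets are nonempty and nested, so every later action lies in $S_{e^*}$, however inaccurate the later estimators are. Each such action has gap at most $64\Delta$. The remaining rounds therefore contribute at most
\[
64T\Delta\le192\,T\big(B\tau_k(\Lambda,V)+\epsilon\Lambda+V/Q\big).
\]
Taking the infimum over $\Lambda$ and $V$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\gamma_{mt_\epsilon}\le m\gamma_{t_\epsilon}$ and $t_\epsilon\le T$, we have $A_m^2\le A_1^2=1+\gamma_{t_\epsilon}\le2\gamma_T$. This proves the last two assertions.

If $\ell>T$, then \eqref{eq:main} follows from $R_T^*\le2T$. Otherwise, $\ell Q\le3\sqrt{\ell\Gamma T}$. Also $Q\le T+2$, because $\Gamma\le T$ and $\ell\ge1$. By \eqref{eq:valid} and the definition of a net,
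\[
\sup_\D f^*-\max_\X f^*\le6B\sqrt{\Gamma/T}+2\epsilon .
\]
In view of Proposition~\ref{prop:alg}, it remains to bound $T\Psi$. Applying \eqref{eq:taugamma} with $t=mt_\epsilon$ gives
\[
\Psi(B,\epsilon,Q)\le45B\sqrt{\frac{\gamma_{mt_\epsilon}}{mt_\epsilon}}+21\epsilon A_m+\frac{(21A_m)^{2m}}{Q}.
\]
If $t_\epsilon<T$, then $t_\epsilon\ge B^2/\epsilon^2$, and the first term is at most $45\epsilon A_m$. If $t_\epsilon=T$, it is at most $45B\sqrt{\gamma_T/T}$. For $m=1$, the last term is at most $882\gamma_T/Q\le882\sqrt{\ell\Gamma/T}$. For any other affordable $m$, it is at most $\epsilon$. Multiplying by $T$ yields \eqref{eq:main}.
\end{proof}

\subsection{Finite-rank kernels}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
As above, we may assume $\ell\le T$, so that $\ell Q=O(\sqrt{\ell dT})$. Theorem~\ref{thm:design} with $r=0$ and $n=\max\{d,m\}$ shows that, for every $m\ge1$,
\[
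\Psi(B,\epsilon,Q)\le\epsilon\Lambda_m+\Lambda_m^{2m}/Q,\qquad\Lambda_m^2=144\max\{1,d/m\}.
\]
By Proposition~\ref{prop:alg}, the choice $m=1$ gives regret $O(\sqrt{\ell dT}+\epsilon T\sqrt d)$.

Let $y=\ln(\eu+d/H)\ge1$. If $H<10y$, then $d\le10yd/H$, and this bound already suffices. Otherwise $H=\ln(\epsilon Q)$, and we take $m=\lfloor H/(10y)\rfloor\ge H/(20y)$. Then $d/m\le20yd/H\le20y\eu^y$, so
\[
\ln\Lambda_m^2\le\ln2880+\ln y+y\le9y .
\]
It follows that $\Lambda_m^{2m}\le\eu^H=\epsilon Q$. Hence $\Psi(B,\epsilon,Q)=O(\epsilon\sqrt{1+yd/H})$.
\end{proof}

\subsection{Mat\'ern kernels}\label{app:matern}

Let $k$ be a Mat\'ern kernel of smoothness $\nu$ on $[0,1]^d$. In this subsection, constants depend on the kernel and on $d$. Every $f\in\Hk$ extends to $\bR^d$ with a Fourier transform that satisfies $\int|\hat f(\omega)|^2(1+|\omega|^2)^{\nu+d/2}\,d\omega=O(\|f\|_k^2)$. Fix a cube of side $a\le1$. By the Cauchy--Schwarz inequality, frequencies above $1/a$ contribute $O(a^\nu\|f\|_k)$ to $f$ in the max norm. The same inequality bounds the derivatives of order $\lfloor\nu\rfloor+1$ of the remaining part by $O(a^{\nu-\lfloor\nu\rfloor-1}\|f\|_k)$. By Taylor's theorem, $f$ is within $O(a^\nu\|f\|_k)$ of a polynomial of degree at most $\lfloor\nu\rfloor$ on the cube. Let $p$ be the dimension of the space of such polynomials.

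Partition the domain into $a^{-d}$ cubes, and let $S$ be finite. In each cube, choose at most $p$ points of $S$ whose monomial vectors form a maximum-volume basis among those of the points of $S$ in that cube. By Cramer's rule, all these vectors are combinations of the basis with coefficients in $[-1,1]$; this is a barycentric spanner \cite{awerbuch}. Use the coefficients as weights, and let $\mu$ be uniform on the chosen points. The weights reproduce polynomials, so $\tau_k(p,p^2a^{-d})=O(a^\nu)$.

Take $1/a=\lceil T^{1/(2\nu+d)}\rceil$ and $Q=2+T^{(\nu+d)/(2\nu+d)}$. The kernel is H\"older continuous, so a grid of polynomial size is a $(1/T)$-net. For fixed $\delta$, Proposition~\ref{prop:alg} gives
\[
R_T^*=\tilde O\big((1+B)T^{(\nu+d)/(2\nu+d)}\big)+O(\epsilon T).
\]

\section{Proofs from Section~\ref{sec:lower} (Lower bounds)}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\kappa=\kappa(n,N)$.

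\textbf{Nearly orthogonal vectors.} We construct unit vectors $u_1,\dots,u_N\in\bR^n$ with $|\langle u_i,u_j\rangle|\le\kappa$ for $i\ne j$. If $\kappa=1$, any unit vectors will do.

If $\kappa=\sqrt{4\ln N/n}$, draw the vectors independently and uniformly from $\{\pm n^{-1/2}\}^n$. By Hoeffding's inequality, each pair violates the bound with probability at most $2/N^2$. There are fewer than $N^2/2$ pairs, so some outcome has no violation.

If $\kappa=8\ln N/(\sqrt n\ln n)<1$, then $n\ge4$, and we follow \cite{devore}. By Bertrand's postulate, there is a prime $q\in[\sqrt n/2,\sqrt n]$. It satisfies $q\ge\max\{2,\sqrt n/2\}\ge n^{1/4}$. Let $p=\lfloor\ln N/\ln q\rfloor$. There are $q^{p+1}\ge N$ polynomials of degree at most $p$ over $\mathbb F_q$. Assign to each the indicator vector of its graph in $\mathbb F_q^2$, divided by $\sqrt q$. Two distinct polynomials agree in at most $p$ points, so the inner products lie between $0$ and $p/q\le\kappa$.

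\textbf{The instance.} Let $\D=\{1,\dots,N\}$ and $k(i,j)=s^2\langle u_i,u_j\rangle$. Every $K_t$ has rank at most $n$ and trace $ts^2$. Concavity of the logarithm gives the stated bound on $\gamma_t$. Put $\Delta=\min\{1,Bs,\epsilon/\kappa\}$ and $f_i^*=\Delta\mathbf 1_{\{i\}}$. The function $(\Delta/s^2)k(i,\cdot)$ has norm $\Delta/s\le B$ and differs from $f_i^*$ by at most $\Delta\kappa\le\epsilon$. So $(B,\epsilon)$ is valid for every $f_i^*$.

\textbf{Regret.} On the zero function, the algorithm visits at most $T\le N/2$ actions. Some action $i$ is therefore never played with probability at least $1/2$. The runs on the zero function and on $f_i^*$ can be coupled to coincide until $i$ is played. Hence the regret on $f_i^*$ equals $T\Delta$ with probability at least $1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
All constants in this proof may depend on $\alpha$ and $c$.

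\textbf{Upper bound.} Apply Theorem~\ref{thm:main} with $\X=\D$, $\Gamma=T^\alpha$ and $\delta=1/T$. Then $\ell=O(\ln^3T)$, and $\epsilon Q\ge T^{1/2-c}$ for large $T$. Since $t_\epsilon\le2\epsilon^{-2}$ and $\epsilon\le1/2$,
\[
441(1+\gamma_{t_\epsilon})\le1323\,\epsilon^{-2}\le\epsilon^{-13}.
\]
Thus $m=\max\{1,\lfloor(1/2-c)h/13\rfloor\}$ is affordable, and $m\gtrsim h$. For this $m$,
\[
\epsilon A_m\le\epsilon+\epsilon\sqrt{(2m/\epsilon^2)^\alpha/m}\lesssim\epsilon+(\epsilon/\sqrt h)^{1-\alpha}.
\]
The other terms of \eqref{eq:main} and the failure event contribute $\tilde O(T^{-(1-\alpha)/2})$ per round. This is of lower order because $c<1/2$ and $h\le\log_2T$.

\textbf{Lower bound.} Apply Theorem~\ref{thm:lower} with $N=2T$ and $s^{2\alpha}=\alpha n^{\alpha-1}$. The inequality $\ln(1+v)\le v^\alpha/\alpha$ shows that $\gamma_t\le t^\alpha$. The choice $n=1$ gives regret $\Omega(\epsilon T)$.

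Next, let $M=\min\{h^2,\ln T\}$, $u=\epsilon/\sqrt M$ and $n=\lceil u^{-2\alpha}\rceil$. Then $s\gtrsim u^{1-\alpha}$. Since $\ln n\ge2\alpha\ln(1/\epsilon)$, we have $\kappa(n,2T)\lesssim\sqrt{M/n}$. Hence $\epsilon/\kappa(n,2T)\gtrsim u\sqrt n\ge u^{1-\alpha}$, and the regret is $\Omega(u^{1-\alpha}T)$.

\textbf{A single kernel.} For $j\ge1$, take the kernel constructed in Theorem~\ref{thm:lower} with
\[
n_j=2^j,\qquad N_j=\big\lceil2n_j^{1/(2\alpha c)}\big\rceil,\qquad s_j^2=\theta n_j^{1-1/\alpha},
\]
where $\theta\in(0,1]$ is a constant. On the disjoint union of the action sets, let the kernel vanish between different blocks. Then
\[
\tfrac12\ln\det(I+K_t)\le\sum_{j\ge1}\tfrac{n_j}2\ln\big(1+\theta tn_j^{-1/\alpha}\big).
\]
Use $\ln(1+v)\le v$ when $n_j\ge(\theta t)^\alpha$, and $\ln(1+v)\le(2/\alpha)v^{\alpha/2}$ otherwise. Both resulting sums are geometric and are $O((\theta t)^\alpha)$. So $\gamma_t\le t^\alpha$ if $\theta$ is small enough.

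Given $T$ and $\epsilon=T^{-c}$, choose the first $j$ with $n_j\ge\epsilon^{-2\alpha}$. Then $N_j\ge2T$, $\kappa(n_j,N_j)\lesssim n_j^{-1/2}$ and $s_j\gtrsim\epsilon^{1-\alpha}$. Hiding the good action in block $j$, with zero reward on all other blocks, gives regret $\Omega(\epsilon^{1-\alpha}T)$ by the same coupling.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:each}]
Set $\Delta=\Psi/4$, $\Lambda=\Delta/\epsilon\ge4$ and $V=Q\Delta\ge4$. The definition of $\Psi$ gives $B\tau_k(\Lambda,V)\ge2\Delta$. Hence some finite $S\subseteq\D$ has no $(\tau,\Lambda,V)$-design with $\tau=3\Delta/(2B)$.

\textbf{A realizable instance.} Let $f_0$ equal $\Delta/2$ at $x_0$ and zero on $S$. Its norm is $\Delta/2\le\min\{1,B\}$. Let $N_S$ be the number of rounds spent in $S$. The assumed regret bound gives $\bE_0N_S\le Q/(8\Delta)$. Let $\mu$ be the distribution on $S$ proportional to the expected numbers of plays under $f_0$, or any distribution if these all vanish.

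\textbf{A misspecified instance.} By Lemma~\ref{lem:dual}, inequality \eqref{eq:dual} fails for this $\mu$ and some $x,f,g$. Multiply $f$ and $g$ by a common nonzero scalar so that $\max_Sf=\max_S|f|=\Delta$. The right side of \eqref{eq:dual} is then less than $\Delta$, so
\[
\|f\|_k\le2B/3,\qquad\|g\|_\infty\le\epsilon\le\Delta/4,\qquad\|f-g\|_{L_2(\mu)}^2\le\Delta/Q .
\]
Let $f_1$ equal $f-g$ on $S$ and $\Delta/2$ at $x_0$. It is bounded by one, and it is within $\epsilon$ of a function of norm at most $2B/3+\Delta/2\le B$. Its maximum is at least $3\Delta/4$, so $x_0$ has gap at least $\Delta/4$.

\textbf{Regret.} Let $\bP_0$ and $\bP_1$ be the laws of the interaction under $f_0$ and $f_1$. The chain rule for relative entropy gives
\[
\mathrm{KL}(\bP_0\,\|\,\bP_1)=\tfrac12\,\bE_0[N_S]\,\|f-g\|_{L_2(\mu)}^2\le1/16 .
\]
Markov's inequality gives $\bP_0(N_S\ge T/2)\le Q/(\Psi T)\le1/16$. By Pinsker's inequality,
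\[
\bP_1(N_S<T/2)\ge1-\tfrac1{16}-\sqrt{\tfrac1{32}}\ge\tfrac12 .
\]
The expected regret on $f_1$ is therefore at least $\frac12\cdot\frac T2\cdot\frac\Delta4=T\Psi/64$.
\end{proof}

\end{document}
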